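# The value of high-resolution data for forecasting non-stationary spatio-temporal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Point processes with flexible spatial kernels are fitted to individual case locations in the hope of forecasting better than regional counts allow. We determine how large this gain can be. We consider weekly Hawkes processes in the plane with a non-stationary, short-range, inner-product kernel and an arbitrary time-constant background. Let $N$ bound both the weekly number of exogenous cases and the growth over $t$ weeks. One fixed smoother, which is not told the model and reads only the counts of the region being forecast, has mean squared error at most $C\exp(C\log^2N/t)$ times that of an oracle knowing the model and every case location. For reproduction numbers at most one, we identify the minimax exponent as $\log^2N/(2\pi^2t)$. Thus a history of order $\log^2N$ weeks is necessary and sufficient for aggregated counts to match the oracle up to a constant factor. The conclusion fails if either the inner-product form or the short range is dropped.

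## 1 Introduction

Most epidemic surveillance reports weekly counts for administrative regions. Individual locations reveal much more about transmission, but they are costly to collect and sensitive to release. It is therefore useful to know how much they can add to a forecast.

Dong et al. (2023) studied 38,611 geolocated COVID-19 cases in Cali, Colombia. Their Hawkes model combines exogenous cases around city landmarks with a non-stationary kernel, defined as an inner product of Gaussian features parameterized by neural networks. It gave the best one-week-ahead regional forecasts in their comparison. Yet its median absolute error was 6.398, against 6.571 for a third-order autoregression on the regional counts. An experiment cannot tell us whether a better network, or a more heterogeneous city, would open a much wider gap.

In this paper, we bound the gap for all models of this form by comparing aggregated forecasts with an oracle that no fitted model can beat. The main difficulty is heterogeneity. Incidence may vary by any factor across the city, and the oracle's error is small wherever incidence is low. A competing forecast must match that error even next to a much larger outbreak that it cannot see. We show that a classical smoother does so after order $\log^2N$ weeks. We also prove that this length of history is necessary, and we find the exact exponent of the loss for shorter histories.

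Section 2 describes the forecasting problem, and Section 3 presents the smoother and its guarantee. Section 4 gives the sharp price of aggregation. Section 5 returns to the Cali study, and Section 6 concludes. All proofs are in the appendices.

**Related work.** Inner-product Gaussian kernels originate with Higdon et al. (1999). Zhou and Papadogeorgou (2022) and Uda and Koyama (2026) study estimation and approximation for aggregated Hawkes processes. Lyu et al. (2026) report epidemic benchmarks in which spatial methods do not beat the last observed value, even at a finer resolution. We know of no published minimax comparison of aggregated and high-resolution forecasts for spatial Hawkes processes.

The closest theory concerns linear dynamical systems. Hazan et al. (2017) construct universal filters for symmetric dynamics, and Ghai et al. (2020) treat marginally stable systems. Marsden and Hazan (2025) view a fixed filter as a polynomial in the hidden transition matrix, an idea we also use. These works bound additive regret in terms of Euclidean norms of the system. Our bound is relative to the incidence of each region, and Proposition 2 shows that spectral assumptions alone cannot give such a bound.

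Several tools come from elsewhere. The smoother is built from that of Brown (1963). Our use of short range follows the passage from $L^2$ to $L^\infty$ bounds for Schrödinger semigroups (Davies and Simon, 1991). The scale $\log N\asymp\sqrt t$ appears in the polynomial problems of Borwein et al. (1999), and the constant $1/(2\pi^2)$ is suggested by the eigenvalue distribution of Hilbert matrices (Widom, 1966). The lower bound uses a hardest pair of models, as in Donoho and Liu (1991).

## 2 Problem description and preliminary analysis

Let the city be a measurable set $S\subseteq\mathbb R^2$, and let $X_t$ be the counting measure of the cases in week $t=1,2,\dots$. Given the past, $X_t$ is a Poisson process with intensity

$$
\lambda_t(s)=\mu(s)+\sum_{j=1}^{t-1}\nu_j\int_S\upsilon(s,s')\,X_{t-j}(ds').
\tag{1}
$$

The background $\mu\ge0$ is integrable and includes any landmark effects. The spatial kernel $\upsilon$ is nonnegative, and the temporal kernel $(\nu_j)_{j\ge1}$ is a probability distribution. We fix $M\ge3$ and assume:

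- **(A1) Inner-product form:** $\upsilon(s,s')=\langle\phi_s,\phi_{s'}\rangle$ for some features $\phi_s$.
- **(A2) Short range:** $\upsilon(s,s')\le Me^{-|s-s'|/M}$.
- **(A3) Short memory:** $\nu_1\ge1/M$ and $\nu_j\le Me^{-j/M}$.

The operator $Kf(s)=\int_S\upsilon(s,s')f(s')\,ds'$ is then bounded and positive semidefinite on $L^2(S)$. Its norm $\rho$ is the reproduction number. Throughout, $c$ and $C$ are positive constants that depend only on $M$.

The weekly version of the model of Dong et al. satisfies these assumptions once the mass of its temporal kernel is absorbed into $\upsilon$. Indeed, its Gaussian features have ellipses of fixed area and bounded focal distance. The constant $M$ does not depend on the neural networks, the number of mixture components, the landmarks, or the city.

For a region $B\subseteq S$, write $Y_t=Y_t(B)=X_t(B)$. The *oracle* knows the model and all past locations, and forecasts $\int_B\lambda_t$. Since $Y_t$ is conditionally Poisson,

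$$
\mathbb E\Big(Y_t-\int_B\lambda_t\Big)^2=\mathbb EY_t .
$$

No forecast based on the past has smaller mean squared error, so $\mathbb EY_t$ is our benchmark.

## 3 Methodology

### 3.1 Background: Linear filters

A *filter* is a real power series $a(z)=\sum_{j\ge0}a_jz^j$ with $a_0=1$. It defines the forecast

$$
\widehat Y_t=-\sum_{j=1}^{t-1}a_jY_{t-j}.
\tag{2}
$$

The filter $1-z$ repeats the last count. The filter $(1-z)/(1-\theta z)$ is exponential smoothing, and its powers are Brown's higher-order smoothers.

### 3.2 A model-free forecast

Given $N\ge3$ and $t$, we apply Brown's smoother to differenced counts:

$$
a(z)=(1-z)^{12}\left(\frac{1-z}{1-e^{-2\kappa}z}\right)^{k},
\qquad \kappa=\frac{4\log N}{t},\qquad k=\lceil8\log N\rceil .
\tag{3}
$$

**Theorem 1 (Aggregated counts against the oracle).** *There is a constant $C=C(M)$ with the following property. Let $N\ge3$ and $t\ge C\log N$. For every model satisfying (A1)–(A3) with $\int_S\mu\le N$ and $\rho^t\le N$, and for every measurable region $B$, the forecast (2)–(3) satisfies*

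$$
\mathbb E\big(Y_t(B)-\widehat Y_t(B)\big)^2\le C\exp\!\Big(\frac{C\log^2N}{t}\Big)\,\mathbb EY_t(B).
$$

The proof is in Appendix B.

**Remark.** The theorem covers subcritical, critical and growing epidemics. It needs no smoothness of the kernel and no lower bound on the incidence in $B$. If the mean curve of the counts is known, we can apply the filter to centered counts. The same proof then needs no bound on $\int\mu$, so we may take $N=\max(3,\rho^t)$.

## 4 The sharp price of aggregation

We now let the forecaster use the past counts of all regions, in any measurable way. Define $\mathcal R_t(N)$ as the infimum of the numbers $R$ with the following property. For every city and every finite partition into regions, some forecast based on past regional counts satisfies

$$
\sum_B\mathbb E\big(Y_t(B)-\widehat Y_t(B)\big)^2\le R\sum_B\mathbb EY_t(B)
$$

for all models satisfying (A1)–(A3) with $\rho\le1$ and $\int_S\mu\le N$.

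**Theorem 2 (Minimax exponent).** *As $t/\log N\to\infty$ with $N\ge3$,*

$$
(1-o(1))\frac{\log^2N}{2\pi^2t}-C\;\le\;\log\mathcal R_t(N)\;\le\;(1+o(1))\frac{\log^2N}{2\pi^2t}+C\log t .
$$

*The upper bound is attained by one filter applied separately to each region. The lower bound holds even if $\nu_1=1$, the spatial kernel is the stationary standard Gaussian kernel, and both are known to the forecaster.*

The proof is in Appendix D.

**Remark.** In this regime, Theorems 1 and 2 show that $\mathcal R_t(N)$ stays bounded if and only if $\log^2N=O(t)$. The lower bound is caused by aggregation. A forecaster who knows the kernels and the case locations can compute $Y_{t-1}+\int_B(\lambda_t-\lambda_{t-1})$ without knowing $\mu$. The error of this forecast is $\mathbb EY_t+\mathbb EY_{t-1}\le2\,\mathbb EY_t$.

The constant comes from an extremal problem. Let $\|P\|_2$ be the Euclidean norm of the coefficients of a polynomial $P$, and define

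$$
W_n(\ell)=\min_{P\text{ real, monic, of degree }n}\ \max\Big\{\|P\|_2,\ e^{\ell}\max_{[0,1]}|P|\Big\}.
$$

**Proposition 1 (Extremal polynomials).** *As $n\to\infty$ with $0<\ell=o(n)$,*

$$
\log W_n(\ell)=(1+o(1))\frac{\ell^2}{\pi^2n}+O(1).
$$

The proof is in Appendix C. Our last result, proved in Appendix E, shows that both spatial assumptions are needed.

**Proposition 2 (Role of the assumptions).** *If either (A1) or (A2) is removed from the definition of $\mathcal R_t(N)$, keeping $\|K\|\le1$, then $\mathcal R_t(N)\ge N/(5t)$ for all $t\ge2$.*

Removing either assumption thus raises the required history from order $\log^2N$ to at least order $N$.

## 5 Implications for the Cali study

Theorem 1 applies to every choice of networks and landmarks in the weekly model of Dong et al. Making these more elaborate cannot produce an unbounded forecasting advantage once $t$ is of order $\log^2N$. Proposition 2 points to two features that can: directed transmission and long-range contact.

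For orientation, $N=38{,}611$ and $t=28$ give $\log^2N/(2\pi^2t)\approx0.20$. This is not a numerical guarantee for Cali, because Theorem 2 is asymptotic and assumes $\rho\le1$. The constants in our upper bounds are also large, and we have not optimized them.

## 6 Conclusions

For short-range inner-product kernels, order $\log^2N$ weeks of one region's counts forecast as well, up to a constant factor, as the true model combined with every case location. For shorter histories we have determined the order of the exponent of the loss, and its exact constant when $\rho\le1$ and errors are summed over regions. The exact constants for growing epidemics and for individual regions remain open. These results concern forecasts of regional counts, and do not limit the value of locations for interpreting transmission or targeting interventions.

## A Derivation of the forecast error

Put $\hat\nu(z)=\sum_j\nu_jz^j$. For a filter $a$, define polynomials in $u$ by

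$$
\sum_{n\ge0}g_n(u)z^n=\frac1{1-u\hat\nu(z)},\qquad h_n=\sum_{j=0}^na_jg_{n-j},\qquad H=\sum_{n<t}h_n .
$$

Both $g_n$ and $h_n$ have degree at most $n$, and $g_n$ has nonnegative coefficients. Writing $[z^n]$ for a Taylor coefficient, we have

$$
H(u)=[z^{t-1}]\,\frac{a(z)}{(1-z)(1-u\hat\nu(z))}.
\tag{4}
$$

Let $\|a\|_1=\sum_{j<t}|a_j|$, and let $\|h\|_*$ be the maximum of $|h|$ on $[0,\max(1,\rho)]$.

The first lemma uses positivity to express the error relative to the incidence in $B$.

**Lemma 1.** *The error $e=Y_t-\widehat Y_t$ of the forecast (2) satisfies*

$$
\mathbb Ee=\int\mu\,H(K)1_B,\qquad|\mathbb Ee|\le\|a\|_1\mathbb EY_t,
$$

$$
\operatorname{Var}e\le\|a\|_1\,\mathbb EY_t\sum_{n<t}\|h_n(K)1_B\|_\infty .
$$

*Proof.* Let $\xi_i=X_i-\lambda_i\,ds$ and $D_i=\mathbb E\lambda_i$. We write $X_i(f)$, $\xi_i(f)$ and $\mu(f)$ for integrals of a bounded function $f$. The variables $\xi_i(f)$ are centered, are uncorrelated across weeks, and have variance $\int D_if^2$. By (1),

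$$
X_i(f)=\mu(f)+\xi_i(f)+\sum_{j<i}\nu_jX_{i-j}(Kf).
$$

Iterating gives

$$
Y_i=\sum_{n<i}(\mu+\xi_{i-n})\big(g_n(K)1_B\big),\qquad
e=\sum_{n<t}(\mu+\xi_{t-n})\big(h_n(K)1_B\big).
\tag{5}
$$

In particular, $\mathbb EY_i$ is nondecreasing in $i$. Since $e=\sum_{j<t}a_jY_{t-j}$, both claims about $\mathbb Ee$ follow.

In the branching representation of the process (Hawkes and Oakes, 1974), $g_m(K)1_B(s)$ is the expected number of cases in $B$ that descend from a case at $s$ and occur $m$ weeks after it. A case counts as its own descendant. Distinct cases of the same week have disjoint sets of descendants, so

$$
\int D_i\,g_m(K)1_B\le\mathbb EY_{i+m}.
$$

Consequently,

$$
\int D_{t-n}\,|h_n(K)1_B|\le\sum_{j\le n}|a_j|\,\mathbb EY_{t-j}\le\|a\|_1\mathbb EY_t .
$$

The variance bound follows because $\operatorname{Var}e=\sum_{n<t}\int D_{t-n}\,(h_n(K)1_B)^2$. ∎

The second lemma combines (A1), (A2) and the geometry of the plane.

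**Lemma 2.** *For every polynomial $h$ of degree at most $n$ and every bounded $f$,*

$$
\|h(K)f\|_\infty\le C(n+1)^3\|h\|_*\|f\|_\infty .
$$

*Proof.* We may assume $n\ge1$ and $\|h\|_*=\|f\|_\infty=1$. Write $h(u)=h(0)+u\tilde h(u)$ and $\upsilon_s=\upsilon(s,\cdot)$. Then

$$
h(K)f(s)=h(0)f(s)+\int f\,\tilde h(K)\upsilon_s .
$$

Markov's polynomial inequality gives $\|\tilde h\|_*\le\|h'\|_*\le2n^2$. By (A1) the spectrum of $K$ lies in $[0,\rho]$, and by (A2) we have $\|\upsilon_s\|_{L^2}\le C$. Hence $\|\tilde h(K)\upsilon_s\|_{L^2}\le Cn^2$. By Cauchy–Schwarz, the disc of radius $Ln$ around $s$ contributes at most $CLn^3$ to the integral.

Since $|h|\le1$ on $[0,1]$, Bernstein's growth inequality gives $|h|\le6^n$ on the unit circle. The absolute values of its coefficients therefore sum to at most $12^n$. By (A2) and the triangle inequality,

$$
\int e^{|s'-s|/(2M)}(K^{j-1}\upsilon_s)(s')\,ds'\le C^j .
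$$

So the complement of the disc contributes at most $(12C)^ne^{-Ln/(2M)}$. This is at most one for a suitable $L=L(M)$. ∎

The third lemma reduces the temporal kernel to a single exponential.

**Lemma 3.** *There is $\eta=\eta(M)>0$ such that, for each $u\in[0,1+\eta]$, some $\gamma\in[0,1]$ and $x\in[0,\max(1,u)]$ satisfy*

$$
|g_n(u)-\gamma x^n|\le Ce^{-\eta n}\qquad\text{for all }n\ge0 .
$$

*Proof.* The temporal kernels allowed by (A3) form a compact family. Because $\nu_1>0$, the function $(1-\hat\nu(z))/(1-z)$ has no zero in the closed unit disc. Hence $|1-\hat\nu(z)|\ge c|1-z|$ on a disc $|z|\le e^{\eta_0}$, where $0<\eta_0<1/M$ depends only on $M$.

Let $|u-1|\le\eta_1$ with $\eta_1$ small. By Rouché's theorem, $1-u\hat\nu$ has exactly one zero $1/x$ in this disc, and its modulus is bounded below on the boundary. The zero is real by uniqueness, and it is close to $1$. The residue theorem gives

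$$
g_n(u)=\gamma x^n+O(e^{-\eta_0n}),\qquad\gamma^{-1}=\sum_jj\,u\nu_jx^{-j}\ge1 .
$$

If $x>1$, then $1=u\hat\nu(1/x)\le u/x$, so $x\le u$.

For $u<1-\eta_1$, we have $|u\hat\nu|\le1-\eta_1/2$ on a fixed disc of radius greater than one. Cauchy's estimate gives the claim with $\gamma=0$. ∎

## B Proof of Theorem 1

Since $t\ge C\log N$, we may assume that $\kappa$ is as small as required. In particular, $\kappa\le\eta$ and $\rho\le e^{\kappa/4}\le1+\eta$. Put

$$
b(z)=\frac{1-z}{1-e^{-2\kappa}z},\qquad E=e^{2k\kappa}.
$$

We claim that for $j\in\{11,12\}$, $0\le x\le e^{\kappa/4}$ and $0\le n\le t$,

$$
\Big|[z^n]\,\frac{(1-z)^jb(z)^k}{1-xz}\Big|\le CE\,(n+1)^{-5}e^{-\kappa n/4}.
\tag{6}
$$

Denote the rational function in (6) by $G$. We have $|b|=e^\kappa$ on the circle $|z|=e^\kappa$, and so $|b|\le e^\kappa$ inside it. Choose $R\in\{e^{\kappa/2},e^\kappa\}$ with $|1-xR|\ge c\kappa$. The coefficient $[z^n]G$ is the Cauchy integral over $|z|=R$, plus a residue term if $xR>1$.

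**The integral.** On $|z|=R$, both $|1-xz|$ and $|1-e^{-2\kappa}z|$ are at least $c|1-z|$. Fix such a point $z$, and consider the disc around it of radius $c'|1-z|^2/(1+k\kappa)$, with $c'$ small. On this disc, $|b'/b|\le C\kappa/|1-z|^2$, so

$$
|b^k|\le Ce^{k\kappa},\qquad|G|\le Ce^{k\kappa}|1-z|^{10}.
$$

Cauchy's estimates bound $G$ and its first five derivatives at $z$ by $Ce^{k\kappa}(1+k\kappa)^5\le CE$. Integrating by parts five times in the angle bounds the Cauchy integral by $CE(n+1)^{-5}R^{-n}$.

**The residue.** This term is $x^n(1-1/x)^jb(1/x)^k$. It occurs only if $x>e^{-\kappa}$, and then $|1-1/x|\le C\kappa$. There are two cases.

- If $x\le e^{-\kappa/2}$, then $x^n|b(1/x)|^k\le Ee^{-\kappa n/2}$.
- If $x>e^{-\kappa/2}$, then $|b(1/x)|=|x-1|/(x-e^{-2\kappa})\le1/2$. Since $k\ge2\kappa t$, we get $x^n|b(1/x)|^k\le e^{\kappa t/4-\kappa t}\le e^{-\kappa n/2}$.

The residue is therefore at most $CE\kappa^5e^{-\kappa n/2}$. Because $\kappa^5(n+1)^5e^{-\kappa n/4}\le C$, this proves (6).

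**Conclusion.** Taking $x=0$ in (6) gives $\|a\|_1\le CE$. Next, insert Lemma 3 into the definition of $h_n$ and into (4). The terms $\gamma x^n$ are controlled by (6). The remainders are controlled by (6) with $x=0$, together with

$$
\sum_{i\le n}(i+1)^{-5}e^{-\kappa i/4}e^{-\eta(n-i)}\le C(n+1)^{-5}e^{-\kappa n/4}.
$$

Since $e^{-\kappa t/4}=1/N$, we obtain

$$
\|h_n\|_*\le CE(n+1)^{-5},\qquad\|H\|_*\le CE\,t^{-5}/N .
$$

Lemmas 1 and 2 now give $\operatorname{Var}e\le CE^2\,\mathbb EY_t$. They also give two bounds on the bias, namely $|\mathbb Ee|\le CE\,\mathbb EY_t$ and $|\mathbb Ee|\le CNt^3\|H\|_*\le CE$. Multiplying these two bounds and adding the variance yields

$$
\mathbb Ee^2\le CE^2\,\mathbb EY_t\le C\exp(144\log^2N/t)\,\mathbb EY_t .\qquad∎
$$

## C Proof of Proposition 1

**Upper bound.** Let $T=(x-1)\,d/dx$ act on polynomials of degree at most $n$, equipped with the norm $\|\cdot\|_2$. We have

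$$
T(x-1)^j=j(x-1)^j,\qquad(n-T)x^j=(n-j)x^j+jx^{j-1}.
$$

The matrix of $n-T$ is nonnegative, with column sums $n$ and row sums at most $n+1$. Hence $\|n-T\|\le\sqrt{n(n+1)}<n+\frac12$.

Let $\mathcal D$ be the disc $|v-n|<n+\frac12$. Von Neumann's inequality states that $\|F(T)\|\le\sup_{\mathcal D}|F|$ for every bounded analytic function $F$ on $\mathcal D$. If $F(n)=1$, then

$$
Q(x)=F(T)x^n=\sum_{j=0}^n\binom njF(j)(x-1)^j
$$

is monic and satisfies $\|Q\|_2\le\sup_{\mathcal D}|F|$. For $0\le x<1$, the residue theorem gives the Nörlund–Rice formula

$$
(-1)^nQ(x)=\frac1{2\pi i}\oint_{\partial\mathcal D}F(v)(1-x)^v\,\frac{n!}{v(v-1)\cdots(v-n)}\,dv .
\tag{7}
$$

For $|\theta|\le\pi$, let $q(\theta)$ be the modulus of the last fraction at $v=n-(n+\frac12)e^{i\theta}$. Then $q(0)\le2$, and

$$
q(\theta)=q(0)\prod_{j=0}^n\left(1+\frac{4(n+\frac12)(n-j)\sin^2(\theta/2)}{(j+\frac12)^2}\right)^{-1/2}.
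$$

This function decreases in $|\theta|$. For every $\delta\in(0,1)$, there are $C_\delta$ and $\theta_\delta>0$ such that

$$
q(\theta)\le C_\delta\exp\big(-(1-\delta)\pi n|\theta|/2\big)\qquad(|\theta|\le\theta_\delta).
\tag{8}
$$

To see this, keep only the factors with $j\le Ln|\theta|$. As $n|\theta|\to\infty$ and $\theta\to0$, the sum of the logarithms of the bracketed terms, divided by $n|\theta|$, has lower limit at least $\int_0^L\log(1+y^{-2})\,dy$. This integral tends to $\pi$ as $L\to\infty$. Bounded values of $n|\theta|$ are absorbed into $C_\delta$.

Put $\epsilon=e^{-\ell}/(n+1)$ and define $W$ by

$$
\log W=\frac1{2\pi}\int_{-\pi}^{\pi}\log^+\frac{q(\theta)}{\epsilon}\,d\theta .
$$

Let $F$ be the outer function on $\mathcal D$ with boundary modulus $W\min(1,\epsilon/q)$ and a positive value at $n$. Then $F(n)=1$ and $|F|\le W$. By symmetry, $F$ is real on the real axis.

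Since $\operatorname{Re}v\ge-\frac12$ on $\partial\mathcal D$, formula (7) gives $|Q(x)|\le We^{-\ell}(1-x)^{-1/2}$. The polynomial $(x-1)Q$ therefore shows that $W_{n+1}(\ell)\le2W$.

Because $\ell=o(n)$, we eventually have $q\le\epsilon$ for $|\theta|\ge\theta_\delta$. Integrating (8) gives

$$
\log W\le\frac{\big(\ell+\log(n+1)+\log C_\delta\big)^2}{(1-\delta)\pi^2n}.
$$

As $\delta$ is arbitrary and $\log^2n/n\to0$, the upper bound follows.

**Lower bound.** Let $P$ attain $W=W_n(\ell)$. Put $w_0=\pi n/\ell$, which tends to infinity, and $\beta=\sqrt{1+w_0^2}/w_0^2$. On the half-plane $\operatorname{Re}w>0$, define

$$
\zeta(w)=\frac{\beta w^2}{\sqrt{1+w^2}},\qquad x(w)=\frac{1+\zeta(w)}{1-\zeta(w)},\qquad
G(w)=P(x(w))\Big(\frac{w-w_0}{w+w_0}\Big)^n .
$$

In the closed half-plane, $\zeta^2=1$ only at $w_0$ and at $\pm iy_0$, where $y_0=w_0/\sqrt{1+w_0^2}$. We have $\zeta(w_0)=1$ and $\zeta(\pm iy_0)=-1$. Also, $x(w)\to-1$ as $w$ tends to $\pm i$ or to infinity. Thus $G$ is bounded and analytic.

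Since $P$ is monic,

$$
|G(w_0)|=\big(w_0\zeta'(w_0)\big)^{-n}=\Big(\frac{1+w_0^2}{2+w_0^2}\Big)^n\ge e^{-n/w_0^2}.
$$

With the Poisson kernel $\omega(y)=w_0/(\pi(w_0^2+y^2))$, subharmonicity gives

$$
-\frac n{w_0^2}\le\log W+\int_{\mathbb R}\log\frac{|P(x(iy))|}{W}\,\omega(y)\,dy .
\tag{9}
$$

We split the integral into three parts.

For $|y|\le y_0$, we have $x(iy)\in[0,1]$, so $|P|\le We^{-\ell}$. This part is at most $-(1-o(1))\,2\ell/(\pi w_0)$.

For $y_0<|y|<1$, we have $x\in(-1,0)$ and $1-x^2\ge1/|\zeta|\ge\sqrt{1-y^2}$. Cauchy–Schwarz gives $|P(x)|\le W(1-y^2)^{-1/4}$, so this part is at most $C$.

For $|y|>1$, we have $x(iy)=e^{i\theta(y)}$, where

$$
\theta(y)=2\operatorname{sgn}(y)\arctan\frac{\beta y^2}{\sqrt{y^2-1}},\qquad
|\theta'(y)|=\frac{2\beta|y|\,|y^2-2|}{\sqrt{y^2-1}\,(y^2-1+\beta^2y^4)} .
$$

Each point of the circle is covered at most twice, so Parseval's identity gives $\int|P/W|^2|\theta'|\,dy\le4\pi$. Treating $|y|<2$ and $|y|\ge2$ separately shows that $\omega/|\theta'|\le C\max(1,|y^2-2|^{-1})$. Since $\log r\le r$ for $r>0$,

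$$
\log|P/W|^2\le|P/W|^2\,\frac{|\theta'|}{\omega}+\log\frac{\omega}{|\theta'|}.
$$

Integrating against $\omega$ bounds the third part by $C$.

Substituting the three bounds into (9) gives

$$
\log W\ge(1-o(1))\frac{2\ell}{\pi w_0}-\frac n{w_0^2}-C=(1-o(1))\frac{\ell^2}{\pi^2n}-C .\qquad∎
$$

## D Proof of Theorem 2

### D.1 Upper bound

Set $m=\lceil\eta^{-1}\log N\rceil$ and $n=t-1-m$, so that $n\sim t$. Let $P=\sum_jp_jx^j$ attain $W=W_n(\frac12\log N)$, and use the filter

$$
a(z)=(1-z)z^nP(1/z).
$$

Then $\|a\|_1\le2\sqrt t\,W$. Since $\rho\le1$, Lemma 3 gives $\|h_i\|_*\le C\sqrt t\,W$ for $i<t$. By Lemmas 1 and 2, the error $e_B$ in region $B$ satisfies

$$
\operatorname{Var}e_B\le Ct^5W^2\,\mathbb EY_t(B).
$$

By (4) and Lemma 3, for $u\in[0,1]$,

$$
H(u)=\sum_jp_jg_{m+j}(u)=\gamma x^mP(x)+O(W/N).
$$

Thus $\|H\|_*\le CW/\sqrt N$. Apply Lemma 2 to $f=\sum_B\operatorname{sgn}(\mathbb Ee_B)1_B$ to obtain

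$$
\sum_B(\mathbb Ee_B)^2\le\Big(\int\mu\,H(K)f\Big)^2\le\frac{Ct^6W^2}{N}\Big(\int\mu\Big)^2\le Ct^6W^2\sum_B\mathbb EY_t(B).
$$

Hence $\mathcal R_t(N)\le Ct^6W^2$, and Proposition 1 gives the upper bound.

### D.2 Lower bound

Since $\mathcal R_t(N)\ge1$, we may assume $t\le\log^2N$. Then $N\to\infty$ and $\log t=o(\log N)$. We construct two backgrounds whose past counts are hard to distinguish but whose next counts differ widely.

**Step 1: The mean curves.** Put $A=\sqrt N/t^3$ and $m_j(u)=1+u+\dots+u^{j-1}$. For a signed measure $\sigma$ on $[0,1]$, let $y_j=\int m_j\,d\sigma$. Define

$$
V=\max\Big\{y_t:\ |\sigma|([0,1])\le A,\ \sum_{j<t}y_j^2\le1\Big\}.
$$

The vectors $(y_1,\dots,y_t)$ with $|\sigma|([0,1])\le A$ form a compact convex set $\mathcal Y$, and each is attained by a finitely supported $\sigma$. The minimax theorem gives

$$
V=\max_{y\in\mathcal Y}\inf_{p\in\mathbb R^{t-1}}\Big\{y_t+\sum_{j<t}p_jy_j+|p|\Big\}
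=\min_p\Big\{|p|+A\max_{[0,1]}|H_p|\Big\},
$$

where $H_p=m_t+\sum_{j<t}p_jm_j$ and $|p|$ is the Euclidean norm.

For a minimizer $p$, consider

$$
P(u)=u^t+\sum_{j=1}^{t-1}p_ju^j=H_p(0)-(1-u)H_p(u).
$$

It satisfies $\|P\|_2\le1+V$ and $\max_{[0,1]}|P|\le2V/A$. Proposition 1 with $\ell=\log(A/2)$ gives

$$
\log(1+V)\ge(1-o(1))\frac{\log^2N}{4\pi^2t}-C .
\tag{10}
$$

By moving the atoms of a maximizer slightly, we obtain $\sigma=\sum_{i\ge1}\sigma_i\delta_{u_i}$ with all $u_i\in(0,1)$ and

$$
\sum_i|\sigma_i|\le A,\qquad\sum_{j<t}y_j^2\le2,\qquad y_t\ge V/2 .
$$

**Step 2: The city.** Take $\nu_1=1$ and $\upsilon(s,s')=(2\pi)^{-1}e^{-|s-s'|^2/2}$. On any city, this kernel has $K1\le1$ and $\rho\le1$. Its principal eigenvalue on a disc depends continuously on the radius and takes every value in $(0,1)$.

Let $S$ be a union of disjoint discs $Q_0,Q_1,\dots$ with principal eigenvalues $u_0=\frac12,u_1,\dots$. Let $\psi_i\ge0$ be the corresponding eigenfunctions, normalized to have integral one. We use the single region $B=S$. With $\varepsilon=10^{-3}$, the two backgrounds are

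$$
\mu^\pm=\frac N2\psi_0+\varepsilon\sqrt N\sum_{i\ge1}\sigma_i^\pm\psi_i ,
$$

where $\sigma_i^\pm$ are the positive and negative parts of $\sigma_i$. Both backgrounds have mass at most $N$.

We first suppress transmission between different discs, and restore it in Step 4. The counts then decompose into independent processes,

$$
Y_j^\pm=Z_j+Z_j'+U_j^\pm .
$$

Here $Z_j$ counts the childless background cases in $Q_0$, $Z_j'$ counts the other cases in $Q_0$, and $U_j^\pm$ counts the cases in the remaining discs. By Poisson thinning, the $Z_j$ are independent Poisson variables with a common mean $\tau\in[N/(2e),N/2]$.

For $j\le t$, equation (5) and $K1\le1$ give

$$
\mathbb EU_j^+-\mathbb EU_j^-=\varepsilon\sqrt N\,y_j,\qquad
\mathbb EU_j^\pm\le\frac{\varepsilon N}{t^2},\qquad
\operatorname{Var}U_j^\pm\le\frac{\varepsilon N}{t}.
$$

Taking $U^+$ and $U^-$ independent, we obtain $\mathbb E\sum_{j<t}(U_j^+-U_j^-)^2\le4\varepsilon N$.

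**Step 3: The past counts are close in law.** Let $d$ be the $L^2$ distance between square roots of probability mass functions. It dominates the total variation distance. Its square is jointly convex and is subadditive over independent coordinates.

For a Poisson variable $Z$ with mean $\tau$, the laws of $Z$ and $Z+1$ satisfy

$$
d^2=\mathbb E\big(1-\sqrt{Z/\tau}\big)^2\le\mathbb E(1-Z/\tau)^2=1/\tau .
$$

By the triangle inequality, a shift by an integer $r$ gives $d^2\le r^2/\tau$. Conditioning on $(U^+,U^-)$, we find that the laws of $(Z_j+U_j^\pm)_{j<t}$ satisfy

$$
d^2\le4\varepsilon N/\tau\le8e\varepsilon<1/36 .
$$

The process $Z'$ is independent of these vectors. Hence the two joint laws of $Z'$ and $(Y_j^\pm)_{j<t}$ are within $1/6$ in total variation.

**Step 4: The forecast error.** Put $\Delta=\mathbb EU_t^+-\mathbb EU_t^-\ge\varepsilon\sqrt N\,V/2$. For any forecast, $\widehat Y_t-Z_t'-\tau$ is a function of $Z'$ and the past counts. By Step 3, under at least one sign it lies at distance at least $\Delta/2$ from $\mathbb EU_t^\pm$ with probability at least $5/12$.

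On the other hand, $Y_t^\pm-Z_t'-\tau$ has mean $\mathbb EU_t^\pm$ and variance at most $N$. By Chebyshev's inequality, under that sign,

$$
\mathbb P\big(|Y_t-\widehat Y_t|\ge\Delta/2-3\sqrt N\big)\ge\frac5{12}-\frac19>\frac14 .
$$

Moreover, $\mathbb EY_t\le N+\varepsilon N/t^2$.

Now restore transmission between the discs. As their separation grows, the expected number of additional cases by week $t$ tends to zero. For a sufficiently large separation, which does not depend on the forecast, the probability above remains at least $1/4$, and $\mathbb EY_t\le2N$. Therefore

$$
\mathcal R_t(N)\ge\max\Big\{1,\ \tfrac18\big(\varepsilon V/4-3\big)_+^2\Big\}\ge c\,(1+V)^2 .
$$

Together with (10), this proves the lower bound. ∎

## E Proof of Proposition 2

Take $\nu_1=1$ and two identical rows of cells, $Q_1,\dots,Q_t$ and $Q_1',\dots,Q_t'$. Transmission stays within a row and moves by at most one cell per week. A case in cell $i<t$ has one child on average in cell $i+1$. The regions are $B=Q_t$ and its complement. The background has mass $N$ and is uniform on either $Q_1$ or $Q_1'$.

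No case reaches the last cell of a row before week $t$. The past regional counts therefore have the same law under both backgrounds. However, $\mathbb EY_t(B)$ equals $N$ under the first background and $0$ under the second. Every forecast thus has mean squared error at least $N^2/4$ under one of them. It remains to choose the kernel.

*Without (A1).* Let the cells in each row be adjacent unit squares. Set the kernel equal to one from each cell to the next, and zero otherwise. Then (A2) holds, $\|K\|=1$, and $\mathbb EX_t(S)=tN$.

*Without (A2).* Give cell $i$ area $\delta^{-2i}$. In each row, let $K$ act on the normalized indicators of the cells by the tridiagonal matrix with diagonal entries $2\delta$ and off-diagonal entries $\delta$. Let it vanish on their orthogonal complement. This kernel is nonnegative and positive semidefinite, so (A1) holds, and $\|K\|\le4\delta$. A case has on average $1$ child in the next cell, $2\delta$ in its own cell, and $\delta^2$ in the previous cell. For small $\delta$, we have $\|K\|\le1$ and $\mathbb EX_t(S)\le5tN/4$.

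In both cases, the ratio to the oracle's total error is at least $N/(5t)$. ∎
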